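# A Tight log log(1/ε) Bound for Optimally Tuned Kernel-Function Steps near the Central Path in Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the dependence on the accuracy ε of Nesterov–Todd interior-point methods with the parametric exponential kernel can be improved by tuning. At every step the barrier parameter and the step size may be any positive numbers, and the kernel parameter may take any value up to a fixed bound. The iterates must stay in a fixed barrier neighborhood of the central path. We construct a problem of order 6, with a start arbitrarily close to the central path, on which every such run needs log₃ log(1/ε) − O(1) steps. Conversely, under the usual large-update settings, every problem of order n has such a run of length log₂ log(1/ε) + O(n⁸) from every start allowed by the usual algorithm, without strict complementarity. This upper bound is an existence result: its parameters depend on the problem, and its last step is very long.

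**Keywords:** Interior-Point Methods, Semidefinite Optimization, Kernel Functions, Lower Bounds

## 1. Introduction

We consider the semidefinite optimization (SDO) problem

$$(P)\qquad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}$$

together with its dual

$$(D)\qquad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

The matrices $A_i\in S^n$ are linearly independent, and both problems are strictly feasible.

Primal-dual interior-point methods (IPMs) based on kernel functions were developed by Peng, Roos and Terlaky [1] and by Bai, El Ghami and Roos [2]. For linear optimization (LO), Achache [3] proposed the parametric kernel

$$\varphi_q(t)=\frac{t^2-1}{2}+\frac{q^{1/t-1}-1}{\log q},\qquad q>1,\ t>0. \tag{1}$$

Luo, Ma, Hu and Fu [4] carried it over to SDO with the Nesterov–Todd (NT) scaling. With $q$ of order $n$, a constant reduction of the barrier parameter and a default step size, they obtain the bound $O(\sqrt n\log n\log(n/\varepsilon))$. We ask what becomes of the factor $\log(n/\varepsilon)$ when these three choices are made in the best possible way at every step.

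The known lower bounds do not answer this question. Todd and Ye [5] bound the cost of reducing the duality gap by a constant factor. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [6] concerns the dimension, and it confines the whole polygonal trajectory to a neighborhood. Closer to our subject, Monteiro and Wright [7] show that standard Newton steps converge only linearly on monotone complementarity problems without strict complementarity. Muramatsu and Vanderbei [8] give a small SDO problem on which primal-dual affine scaling fails. Both results restrict the steps.

On the positive side, superlinear convergence is known for strictly complementary SDO problems [9] and, with modified directions, for degenerate linear complementarity problems [10]. Recent work [11] studies superlinear methods for SDO through weighted central paths. The distinction between the existence of a short walk and an algorithm that finds it is familiar from circuit diameters, for which Natura [12] has proved a strongly polynomial bound.

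The purpose of this paper is to show that the answer is $\log\log(1/\varepsilon)$. Suppose that $q\le\bar q$ at each step and that every iterate has barrier value at most $\tau$ for some barrier parameter. For $n\ge6$, $\bar q=O(n)$ and $\tau=O(n)$, we prove that the length $K^*$ of a shortest run, in the worst case over problems and starts, satisfies

$$\log_3\log\frac1\varepsilon-O(\log n)\ \le\ K^*\ \le\ \log_2\log\frac1\varepsilon+O(n^8). \tag{2}$$

To our knowledge, neither bound was known. The lower bound rests on an obstruction that needs no restriction on the kernel, the step size or the neighborhood: on our example, NT steps can never reach the central path, and they approach it at most cubically. This obstruction does not occur in LO. The upper bound stores a direction in a tiny deviation from the central path and magnifies it in the last step. It is not an efficient rule for choosing the parameters.

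Section 2 collects facts about matrices and about the kernel. Section 3 defines the runs under study. Section 4 proves the two bounds, and Section 5 concludes. Two technical lemmas are placed in the Appendix.

We write $E$ for the identity matrix, $\|\cdot\|$ for the Frobenius norm, $A\bullet B=\operatorname{Tr}(AB)$ and $A\circ B=(AB+BA)/2$. The adjugate of $B$ is $\operatorname{adj}B$. In Sections 2–4, all constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2. Preliminaries

### 2.1. Matrices and Matrix Functions

For $X,S\succ0$, the eigenvalues of $XS$ are positive. For any function $f:(0,\infty)\to\mathbb R$,

$$f(XS)X=X^{1/2}f(X^{1/2}SX^{1/2})X^{1/2}. \tag{3}$$

This symmetric matrix is positive definite exactly when $f$ is positive on the spectrum of $XS$. The NT scaling matrix is $P=(XS)^{-1/2}X$, the unique positive definite solution of $PSP=X$.

**Lemma 2.1** Let $U,B\in S^2$ with $U\succ0$. Then

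$$B+\frac{U(\operatorname{adj}B)U}{\det U}=\operatorname{Tr}(U^{-1}B)\,U.$$

*Proof:* Every $2\times2$ matrix $M$ satisfies $M+\operatorname{adj}M=(\operatorname{Tr}M)E$. Take $M=U^{-1}B$ and multiply by $U$ on the left. ∎

### 2.2. The Parametric Kernel and Its Barrier Function

The kernel (1) satisfies $\varphi_q(1)=\varphi_q'(1)=0$ and

$$\varphi_q'(t)=t-\frac{q^{1/t-1}}{t^2},\qquad \varphi_q''(t)=1+\frac{\log q+2t}{t^4}\,q^{1/t-1}.$$

It is convenient to write

$$-\varphi_q'(t)=t\big(g_q(t^2)-1\big),\qquad g_q(w)=w^{-3/2}q^{\,w^{-1/2}-1}. \tag{4}$$

Both $g_q(w)$ and $wg_q(w)$ are decreasing, and $g_q(1)=1$.

For $\mu>0$ put $D=P^{1/2}$ and $V=\mu^{-1/2}D^{-1}XD^{-1}=\mu^{-1/2}DSD$. Then $DV^2D^{-1}=XS/\mu$. The barrier function is $\Psi_q(X,S,\mu)=\operatorname{Tr}\varphi_q(V)$.

**Lemma 2.2** Let $\tau\ge1$ and $\sigma=\log q\ge2$.

(a) $\Psi_q\ge\frac12\|V-E\|^2$.

(b) If $\Psi_q\le\tau$, then $\lambda_{\max}(XS)/\lambda_{\min}(XS)\le\Gamma:=49\tau^3$.

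(c) If $\|V-E\|\le1/(4\sigma)$, then $\Psi_q\le1$.

*Proof:* Part (a) follows from $\varphi_q''\ge1$. Since $e^u-1\ge u$, we also have $\varphi_q(t)\ge1/t-3/2$. Hence $\Psi_q\le\tau$ places the eigenvalues of $V$ in $[(\tau+3/2)^{-1},1+\sqrt{2\tau}]$, which gives (b). Finally, $\varphi_q''(t)\le6\sigma$ for $|t-1|\le1/(4\sigma)$, which gives (c). ∎

## 3. Primal-Dual Kernel Function-Based IPMs with Free Parameters

Let $L=\{B\in S^n:A_i\bullet B=0,\ i=1,\dots,m\}$. We identify an iterate with its pair $(X,S)$. For each $\mu>0$ there is a unique strictly feasible pair with $XS=\mu E$. It is called the $\mu$-center, and it depends analytically on $\mu$ [13].

The search direction of [4] is the unique pair $(\Delta X,\Delta S)\in L\times L^\perp$ with

$$\mu^{-1/2}\big(D^{-1}\Delta XD^{-1}+D\Delta SD\big)=-\varphi_q'(V).$$

By (4), this equation is equivalent to

$$\Delta X+P\Delta SP=\big(g_q(XS/\mu)-E\big)X. \tag{5}$$

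Equation (5) and $\Psi_q$ are invariant under $(X,S)\mapsto(TXT^T,T^{-T}ST^{-1})$ for nonsingular $T$. They are also invariant under multiplication of $S$ and $\mu$ by a common positive factor. In both cases the data and the direction are transformed accordingly.

After a step of size $\alpha$, the new feasible pair is determined by

$$X_++PS_+P=f(XS)X, \tag{6}$$

where

$$f(w)=2-\alpha+\alpha g_q(w/\mu). \tag{7}$$

More generally, we call a move between strictly feasible pairs a *spectral step* if it satisfies (6) for some function $f$. An NT step with any kernel function, any $\mu$ and any real step size is a spectral step.

Fix $\bar q\ge e^2$ and $\tau\ge1$, and put

$$\mathcal N=\{(X,S)\text{ strictly feasible}:\ \Psi_{\bar q}(X,S,\mu')\le\tau\text{ for some }\mu'>0\}.$$

A *run* is an execution of the following scheme. Its choices may depend on the whole problem and on $\varepsilon$.

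> **Algorithm 1** Primal-dual algorithm with free parameters
>
> Input: $0<\varepsilon\le1/4$ and a strictly feasible pair with $\Psi_{\bar q}(X,S,1)\le\tau$.
>
> While $X\bullet S>\varepsilon$:
> 1. Choose $q\in(1,\bar q]$ and $\mu>0$, and solve (5).
> 2. Choose $\alpha>0$ such that $(X+\alpha\Delta X,\,S+\alpha\Delta S)\in\mathcal N$.
> 3. Move to this pair.

Only the iterates have to lie in $\mathcal N$, not the segments between them. The large-update method of [4] keeps its barrier value at $O(n)$, so its steps are of this form for a suitable $\tau=O(n)$.

Let $K^*(n,\varepsilon)$ be the length of a shortest run, maximized over all problems of order $n$ and all inputs.

## 4. Complexity Analysis

### 4.1. The Example and the Lower Bound

Put

$$\Sigma_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For $y=(x,\xi_1,\xi_2,u)\in\mathbb R^4$ define

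$$Y=xE+\xi_1\Sigma_1+\xi_2\Sigma_2,\qquad Z=xE-\tfrac12\xi_2\Sigma_1+\tfrac12\xi_1\Sigma_2,\qquad U=\begin{pmatrix}1&x\\x&u\end{pmatrix}.$$

Thus $Z$ arises from $Y$ by turning the traceless part through a right angle and halving it. For two vectors $y,y'$ we have

$$Y\bullet Z'+Y'\bullet Z=4xx'. \tag{8}$$

Set

$$X(y)=\operatorname{diag}(Y,Z,U),\qquad S(y)=\operatorname{diag}(Z,Y,2\operatorname{adj}U).$$

Define $C,A_1,\dots,A_4$ by $S(y)=C-\sum y_iA_i$, and let $b_i=A_i\bullet X(0)$. Then $b^Ty=-2u$, so (D) minimizes $u$ subject to $u\ge x^2$ and $x\ge\|\xi\|$.

By (8),

$$(X(y)-X(0))\bullet(S(y')-S(0))=4xx'-4xx'=0.$$

Hence every $X(y)$ satisfies the equations of (P). The pair $(X(y),S(y))$ is strictly feasible exactly when $x>\|\xi\|$ and $u>x^2$. Its duality gap is

$$X(y)\bullet S(y)=4u>4x^2. \tag{9}$$

Put $r=\|\xi\|/x<1$. The matrix $YZ$ has trace $2x^2$ and determinant $x^4(1-r^2)(1-r^2/4)$. Therefore the eigenvalues of $X(y)S(y)$ are

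$$w_\pm=x^2(1\pm d),\qquad w_0=2\det U,\qquad\text{where } d^2=\tfrac54r^2-\tfrac14r^4. \tag{10}$$

Note that $r\le d\le\frac{\sqrt5}{2}r$ and $d<1$.

We start at

$$y^0=(1,r_0,0,3/2),\qquad 0<r_0\le\frac1{8\log\bar q}. \tag{11}$$

For $\mu=1$ we have $\|V-E\|\le2d$ and $\Psi_{\bar q}=2\varphi_{\bar q}(\sqrt{w_+})+2\varphi_{\bar q}(\sqrt{w_-})$. Since $d\le1/(4\log\bar q)$, the bound on $\varphi_{\bar q}''$ in the proof of Lemma 2.2 gives $\Psi_{\bar q}\le12d^2\log\bar q\le1$. So (11) is a valid input. It tends to the 1-center as $r_0\to0$.

For $n>6$, append an identity block to $C$ and to the starting pair, and a zero block to each $A_i$. Equation (6) then splits into the original equation and an equation for the new block, and the gap can only be larger. Everything below therefore holds for every $n\ge6$.

**Lemma 4.1** A spectral step from $(X(y),S(y))$ leads to a pair $(X(y_+),S(y_+))$. If $P_1$ is the NT matrix of $(Y,Z)$, then

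$$Y_++P_1Z_+P_1=f(YZ)Y,\qquad \operatorname{Tr}(U^{-1}U_+)=f(w_0). \tag{12}$$

*Proof:* We have $P=\operatorname{diag}(P_1,P_1^{-1},U/\sqrt{w_0})$. Since (6) has only one solution satisfying the linear constraints, it suffices to find one of the stated form.

The first block of (6) is the first equation of (12). It is a square linear system in $(x_+,\xi_+)$. If $Y'+P_1Z'P_1=0$, the inner product with $Z'$ gives

$$2x'^2+\|P_1^{1/2}Z'P_1^{1/2}\|^2=0,$$

so $x'=0$ and $\xi'=0$. The system is therefore nonsingular.

Multiply this equation by $P_1^{-1}$ on both sides. Since $P_1^{-1}(YZ)P_1=ZY$ and $P_1^{-1}YP_1^{-1}=Z$, the result is the second block of (6).

By Lemma 2.1, the third block reduces to the second equation of (12). This determines $u_+$, because $(U^{-1})_{22}>0$. ∎

The next lemma holds whatever the function $f$ is.

**Lemma 4.2** Every spectral step from $(X(y),S(y))$ satisfies $r_+\ge r^3/9$.

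*Proof:* Conjugation by a plane rotation rotates the vector $\xi$ and commutes with the map $Y\mapsto Z$. We may therefore assume

$$Y=x(E+r\Sigma_1),\qquad Z=x\big(E+\tfrac r2\Sigma_2\big).$$

On the two eigenvalues of $YZ$, any function agrees with one of the form $c_1+c_2/w$. Since $(YZ)^{-1}Y=Z^{-1}$, both $f(YZ)Y$ and $P_1=(YZ)^{-1/2}Y$ lie in the span of $Y$ and $\operatorname{adj}Z$. This span is orthogonal to

$$T=rE-\Sigma_1+2\Sigma_2.$$

Put

$$\rho=\det P_1=\sqrt{\frac{\det Y}{\det Z}}=\sqrt{\frac{1-r^2}{1-r^2/4}}.$$

By Lemma 2.1, $P_1Z_+P_1+\rho\operatorname{adj}Z_+$ is a multiple of $P_1$. Hence (12) gives

$$T\bullet(Y_+-\rho\operatorname{adj}Z_+)=0.$$

Write $\xi_+=x_+(a_1,a_2)$. Then $\operatorname{adj}Z_+=x_+(E+\frac12a_2\Sigma_1-\frac12a_1\Sigma_2)$, and the last equation becomes

$$(1-\rho)a_1-(2+\rho/2)a_2=r(1-\rho).$$

The coefficient vector on the left has squared length $5+5\rho^2/4\le25/4$. Moreover, $1-\rho\ge(1-\rho^2)/2\ge3r^2/8$. Consequently

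$$r_+=\sqrt{a_1^2+a_2^2}\ \ge\ \frac{3}{20}r^3\ \ge\ \frac{r^3}{9}.\qquad∎$$

**Theorem 4.1** After any $k$ spectral steps from (11), one has $r_k\ge3(r_0/3)^{3^k}$, and hence

$$\frac{\lambda_{\max}(XS)}{\lambda_{\min}(XS)}\ \ge\ 1+(r_0/3)^{3^k}.$$

In particular, no finite sequence of NT steps reaches the central path, whatever kernel functions, barrier parameters and step sizes are used.

*Proof:* Lemma 4.2 says that $r_+/3\ge(r/3)^3$. By (10), the ratio of the extreme eigenvalues is at least $(1+d)/(1-d)\ge1+r$. ∎

**Remark 4.1** In LO, at most $n$ spectral steps lead from any strictly feasible pair $(x,s)$ to any center. To see this, suppose that the componentwise product $xs$ takes $p$ distinct values. Let $\mathcal W$ be the $p$-dimensional space of vectors that are constant on its level sets. As $f$ varies, the solutions of (6) form a $p$-dimensional affine space $\mathcal D$ through $(x,s)$.

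If some point of $\mathcal D$ has its product outside $\mathcal W$, then so do points arbitrarily close to $(x,s)$, and one step increases $p$. Otherwise, recall that $(x,s)\mapsto xs$ is a homeomorphism from the strictly feasible set onto $\mathbb R^n_{++}$ [14]. It maps the strictly feasible part of $\mathcal D$ onto a closed subset of $\mathcal W\cap\mathbb R^n_{++}$. By invariance of domain this subset is also open, so it contains every positive constant vector.

We now show that the distance from the central path limits the progress of a step. Put

$$B=8\,\Gamma^{5/2}\,\bar q^{\sqrt\Gamma},\qquad \Gamma=49\tau^3.$$

**Lemma 4.3** Every step of Algorithm 1 from a pair $(X(y),S(y))\in\mathcal N$ satisfies $x_+\ge xr/B$. If $\alpha\le2$, then $x_+\ge x/B$.

*Proof:* The left side of the first equation of (12) is positive definite, so $f(w_\pm)>0$. Take its inner product with $Z$ and use (8). This gives

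$$4xx_+=w_+f(w_+)+w_-f(w_-).$$

By Lemma 2.2(b), $1-d\ge w_-/w_+\ge1/\Gamma$. Therefore

$$x_+\ge\frac{x}{4\Gamma}f(w_-). \tag{13}$$

If $f(w_-)\ge1/2$, both claims follow. Assume now that $f(w_-)<1/2$. By (7), $g_q(w_-/\mu)<1$, so $\mu<w_-$.

The matrices $U$ and $U_+$ have the same upper left entry. Hence $U^{-1}U_+$, whose eigenvalues are positive, has an eigenvalue that is at least 1. By (12), $f(w_0)\ge1$, and so

$$\alpha g_q(w_0/\mu)\ge f(w_0)-f(w_-)>\tfrac12.$$

Since $\mu/w_0<w_-/w_0\le\Gamma$, formula (4) gives

$$\frac{g_q(w_0/\mu)}{g_q(w_-/\mu)}\le\Gamma^{3/2}\bar q^{\sqrt\Gamma}.$$

Combining the last two inequalities, we get

$$\alpha g_q(w_-/\mu)\ge\frac{4\Gamma}{B}. \tag{14}$$

If $\alpha\le2$, then $f(w_-)\ge\alpha g_q(w_-/\mu)$, and (13) and (14) prove the second claim. For general $\alpha$, use $f(w_+)>0$ and the fact that $wg_q(w)$ decreases:

$$f(w_-)>f(w_-)-f(w_+)\ge\alpha g_q(w_-/\mu)\Big(1-\frac{w_-}{w_+}\Big)\ge\frac{4\Gamma}{B}\cdot\frac{2d}{1+d}\ge\frac{4\Gamma r}{B}.$$

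With (13), this proves the first claim. ∎

**Theorem 4.2** Every run of Algorithm 1 from (11) has length

$$K\ \ge\ \log_3\log\frac1\varepsilon-\log_3\log\frac{3B}{r_0}.$$

If all its step sizes are at most 2, then $K\ge\log(1/\varepsilon)/(2\log B)$.

*Proof:* By (9), $x_K^2<\varepsilon$, while $x_0=1$. Lemma 4.3 and Theorem 4.1 give

$$\log\frac1\varepsilon\le2\sum_{k=0}^{K-1}\log\frac B{r_k}\le2K\log B+3^K\log\frac3{r_0}\le3^K\log\frac{3B}{r_0}.$$

For step sizes at most 2, Lemma 4.3 gives $x_K\ge B^{-K}$. ∎

**Remark 4.2** Lemma 4.3 needs both the bound on $q$ and the neighborhood. Take $\alpha<2$ close to 2, and choose $\mu$ so that $f(w_0)=u/\det U$. Then (12) gives $u_+=2xx_+$. Now either let $q\to\infty$ at a point with $w_0<w_-$, or keep $q$ fixed and let $w_0\to0$. In both cases $g_q(w_\pm/\mu)\to0$, so $Y_+\to(1-\alpha/2)Y$. Thus $x_+/x$ can be made arbitrarily small.

### 4.2. A Matching Upper Bound

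Consider now an arbitrary problem. By the invariance noted in Section 3, we may assume that its 1-center is $(E,E)$. Let $\Pi$ be the orthogonal projector onto $L$. The pairs satisfying the linear constraints are

$$X=E+\Pi H,\qquad S=E+H-\Pi H,\qquad H\in S^n.$$

In these coordinates a step is $H_+=H+\alpha\Delta$, where $\Delta=\Delta X+\Delta S$. Let $H(\mu)$ denote the $\mu$-center, and put $\nu=\sqrt n\,(\mu-1)$.

We use the two parameters $q_1=e$ and $q_2=e^2$. Expanding (4) at $w=1$ gives

$$g_{q_j}(1+h)-1=\kappa_j\big(-h+(1+\gamma_j)h^2\big)+O(h^3), \tag{15}$$

where $(\kappa_1,\gamma_1)=(2,\frac9{16})$ and $(\kappa_2,\gamma_2)=(\frac52,\frac{17}{20})$. Define the quadratic maps

$$Q_0(G)=\Pi G\circ(G-\Pi G),\qquad Q_j(G)=Q_0(G)+\gamma_jG^2,\quad j=1,2.$$

Let $\mathcal A$ be the smallest subspace of $S^n$ that contains $E$ and is mapped into itself by $Q_1$ and $Q_2$.

**Lemma 4.4** One has $H(\mu)\in\mathcal A$ for all $\mu>0$. Moreover, there is an absolute constant $c>0$ such that the following hold when $|\nu|,|\nu'|,\|G\|\le c$.

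(a) $H(\mu')-H(\mu)=(\mu'-\mu)E+O\big((|\nu|+|\nu'|)\,|\nu'-\nu|\big)$.

(b) The direction at $H(\mu)+G$ with parameters $q_j$ and $\mu$ satisfies

$$\Delta/\kappa_j=-G+Q_j(G)+O\big((\|G\|+|\nu|)\,\|G\|^2\big).$$

*Proof:* For $X\succ0$, the only solution of $X\circ S=\mu E$ is $S=\mu X^{-1}$. Near $H=0$, the center is therefore characterized by

$$H=(\mu-1)E-Q_0(H).$$

We have $\|(\mu-1)E\|=|\nu|$. For small $|\nu|$, even complex, the right side is a contraction on a ball of absolute radius. Thus $H(\mu)$ is holomorphic and bounded on a disc of absolute radius in $\nu$, and Cauchy's estimates give (a).

Since $\gamma_1\ne\gamma_2$, the map $Q_0$ is a linear combination of $Q_1$ and $Q_2$. Hence the fixed-point iteration started at 0 stays in $\mathcal A$. This proves $H(\mu)\in\mathcal A$ for $\mu$ near 1, and analyticity extends it to all $\mu>0$.

For (b), first let $\mu=1$, and write $G_X=\Pi G$ and $G_S=G-G_X$. Then

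$$XS=E+G+G_XG_S,\qquad P=E+\tfrac12(G_X-G_S)+O(\|G\|^2).$$

By (5) and (15), $(\Delta X,\Delta S)=-\kappa_j(G_X,G_S)$ to first order. Through second order, (5) then reads

$$\Delta/\kappa_j-(G_X-G_S)\circ G_S=-G-G_XG_S-GG_X+(1+\gamma_j)G^2.$$

This simplifies to $\Delta/\kappa_j=-G+Q_j(G)$. The invariances of (5) move any center to $(E,E)$. Therefore, for every $\mu$, the expansion of $\Delta/\kappa_j$ in $G$ has constant term 0 and linear term $-G$.

It remains to bound the error uniformly. The Frobenius norm is submultiplicative, and $\Pi$ has operator norm at most 1. Power series therefore extend $P-E$ and the right side of (5) to holomorphic functions of $(G,\nu)$ on a complex ball of absolute radius, where both are $O(\|G\|+|\nu|)$. On a smaller such ball, the operator $\Delta\mapsto\Pi\Delta+P(\Delta-\Pi\Delta)P$ is within $1/2$ of the identity. So $\Delta$ is holomorphic there, with an absolute bound.

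Cauchy's estimates along complex lines now show two things. The terms of order at least three in $G$ sum to $O(\|G\|^3)$. The quadratic term differs from its value at $\nu=0$ by $O(|\nu|\,\|G\|^2)$. This proves (b). ∎

Let $\ell=6n(n+1)$. Put $W_1(G)=E$, $W_2=Q_1$ and $W_3=Q_2$, and continue with period three. The steps of our run will imitate the recursion

$$G_0=0,\qquad G_i=G_{i-1}+t_iW_i(G_{i-1}),\qquad i=1,\dots,\ell. \tag{16}$$

**Lemma 4.5** Let $\eta=2^{-p}$ for an integer $p\ge1$. There is a number $R\ge2$, depending only on $n$ and $p$, such that

$$\log_2\log_2R\le\log_2p+O(n^8)$$

and such that for every $\Pi$ some solution of (16) satisfies

$$R^{-1}<|t_i|<R,\qquad \|G_i\|<R\quad(i=1,\dots,\ell),\qquad \|G_\ell-H(\eta)\|<\eta^2. \tag{17}$$

*Proof:* Since $(X-E)\bullet(S-E)=0$, the $\eta$-center satisfies

$$\operatorname{Tr}X+\operatorname{Tr}S=n+n\eta\le2n. \tag{18}$$

The pairs $(\Pi,H(\eta))$ are defined by the closed conditions that $\Pi$ is an orthogonal projector, $X\succeq0$ and $XS=\eta E$. By (18), they form a compact set.

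For each such pair, Lemma 4.4 and Lemma A.1 provide parameters with $G_\ell=H(\eta)$. If $12\dim\mathcal A<\ell$, the remaining parameters are set to zero. A small perturbation makes all $t_i$ nonzero, and then (17) holds for some $R$. The inequalities are strict, so the same $t_i$ and $R$ serve all nearby pairs. By compactness, one finite $R$ serves every pair.

The positive numbers $R$ that serve every pair form a half-line. It is defined by a formula with two blocks of quantifiers:

- The universal block contains the entries of $\Pi$, of $H$, and of a matrix $F$ that expresses $X\succeq0$ as $X=FF^T$.
- The existential block contains the $t_i$ and the entries of the $G_i$.

Each block has $O(n^4)$ variables. After clearing denominators and squaring the norms, the polynomials have bounded degree and integer coefficients of bit size $O(p+\log n)$.

By Lemma A.2, the half-line is described by sign conditions on integer polynomials in $R$ whose coefficients have bit size at most $p\,2^{O(n^8)}$. Its endpoint is a root of a nonzero one among them. Cauchy's bound on the roots finishes the proof. ∎

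For the first steps we use the default step of [4, equation (58) and Lemma 4.1], whose analysis follows [2]. With $\delta=\frac12\|\varphi_q'(V)\|$, the step size

$$\tilde\alpha=\Big[1+(1+4\delta)(2+\log q)\Big(1+\frac{\log(1+4\delta)}{\log q}\Big)^2\Big]^{-1} \tag{19}$$

preserves strict feasibility and decreases $\Psi_q$ by at least $\tilde\alpha\delta^2$.

**Theorem 4.3** For every problem and every input, Algorithm 1 has a run of length at most

$$\log_2\log\frac1\varepsilon+O\big(n^8+\tau\log^2\bar q\big).$$

It uses only $q\in\{e,e^2,\bar q\}$ and never increases $\mu$. All its steps except possibly the last have size less than 1.

*Proof:* Put $\sigma=\log\bar q$. Let $\eta=2^{-p}$ be the largest power of two not exceeding $\varepsilon/(16n^2\sigma)$. Take $R$ from Lemma 4.5, and enlarge it so that it exceeds $\ell$, $1/\eta$ and a suitable absolute constant. Set $s_0=R^{-6\ell-10}$. The run has four phases.

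*Phase 1: default steps.* Use (19) with $q=\bar q$ and $\mu=1$. Since $\varphi_q''\ge1$, we have $\delta^2\ge\Psi_{\bar q}/2$. Also $1/\tilde\alpha=O(\sigma(1+\delta)^2)$. Each step therefore decreases $\Psi_{\bar q}$ by at least a constant times $\min\{\Psi_{\bar q},1\}/\sigma$. By Lemma 2.2(a), after $O(\sigma\tau+\sigma\log\sigma)$ steps we have $\|V-E\|\le c_1/\sigma$, where $c_1$ is a sufficiently small absolute constant.

The identity $(X-E)\bullet(S-E)=0$ can be rewritten as

$$\|V-E\|^2=V\bullet(D-D^{-1})^2.$$

Hence $\|D^{\pm1}-E\|=O(\|V-E\|)$. Since $X=DVD$ and $S=D^{-1}VD^{-1}$, it follows that $\|H\|=O(c_1/\sigma)$. Conversely, $\|V-E\|=O(\|H\|)$ for small $H$. By Lemma 2.2(c), every point for which $\sigma\|H\|$ is below a small absolute constant lies in $\mathcal N$.

*Phase 2: quadratic convergence.* Use $q=e$, $\mu=1$ and $\alpha=1/2$. Lemma 4.4(b) gives $\|H_+\|=O(\|H\|^2)$. After $\log_2\log_2(s_0^{-2})+O(1)$ steps we have $\|H\|\le s_0^2$.

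*Phase 3: imitation of (16).* We maintain a representation

$$H=H(\mu)+sG,\qquad s\ne0.$$

Initially $\mu=1$, $s=s_0$ and $\|G\|\le s_0$. By Lemma 4.4, the following three moves are available.

(i) Replace $\mu$ by $\mu'=\mu-st_i$ without taking a step. Then $s'=s$ and

$$G'=G+t_iE+O\big((|\nu|+|\nu'|)\sqrt n\,|t_i|\big).$$

(ii) Take a step with $q_j$ and $\alpha=(1-s/t_i)/\kappa_j$. With $s'=s^2/t_i$, we get

$$G'=G+t_iQ_j(G)+O\big((|s|+|t_i|\,|s|\,\|G\|+|t_i|\,|\nu|)\,\|G\|^2\big).$$

(iii) Take a step with $q_1$ and $\alpha=3/4$. With $s'=-s/2$, we get

$$G'=G+O(|s|\,\|G\|^2).$$

Take parameters satisfying (17), and carry out the $i$th line of (16) by (i) or (ii). Before each move (i), use (iii) if necessary to make $st_i>0$, so that $\mu$ decreases. At the end, use (iii) if necessary to make $s<0$. Altogether there are at most $2\ell$ moves, and at most $\ell+1$ of them are steps.

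Throughout, $|s|\le s_0$ and $|\nu|\le\ell\sqrt n\,Rs_0\le R^3s_0$. As long as $\|G\|\le2R$, each error term above is $O(R^6s_0)$, and the maps in (16) have Lipschitz constant $O(R^2)$. Let $e_k$ be the distance between $G$ and the corresponding $G_i$ after $k$ moves. Then

$$e_0\le s_0,\qquad e_{k+1}\le R^3e_k+R^7s_0.$$

By induction, $e_k\le R^{3k+7}s_0\le R^{-3}$, and so the bound $\|G\|\le2R$ persists. All these iterates have $\|H\|=O(R^3s_0)$ and therefore lie in $\mathcal N$.

*Phase 4: one long step.* Keep $\mu$, and take $q=q_1$ and $\alpha=(1-1/s)/2$. This step size is positive because $s<0$. Lemma 4.4 gives

$$H_+=H(\mu)+G+O(|s|R^2)=G+O(R^3s_0).$$

By (17), $\|H_+-H(\eta)\|\le2\eta^2$.

By (18), both matrices of the $\eta$-center are at most $2nE$, and hence at least $\frac\eta{2n}E$. Put $\zeta=4n\eta$. In the Löwner order, each of $X_+$ and $S_+$ lies between $1-\zeta$ and $1+\zeta$ times the corresponding matrix of that center. Thus the pair is strictly feasible, and the eigenvalues of $X_+S_+/\eta$ lie in $[(1-\zeta)^2,(1+\zeta)^2]$.

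Since $\sqrt n\,\zeta\le1/(4\sigma)$, Lemma 2.2(c) gives $\Psi_{\bar q}(X_+,S_+,\eta)\le1$. Moreover, $X_+\bullet S_+\le4n\eta\le\varepsilon$.

Finally, Lemma 4.5 gives

$$\log_2\log_2(s_0^{-2})\le\log_2p+O(n^8)\le\log_2\log\frac1\varepsilon+O(n^8+\sigma).$$

Adding the lengths of the four phases completes the proof. ∎

If the input is exactly the 1-center, Phases 1 and 2 can be omitted, and the length does not depend on $\varepsilon$. So the condition $r_0>0$ in Theorem 4.2 is essential, although $r_0$ may be arbitrarily small.

Take $r_0=1/(8\log\bar q)$ in (11). Then $\log(3B/r_0)=O(\tau^{3/2}\log\bar q)$, and Theorems 4.2 and 4.3 combine into the main result.

**Theorem 4.4** Let $n\ge6$, $\bar q\ge e^2$, $\tau\ge1$ and $0<\varepsilon\le1/4$. Then

$$\log_3\log\frac1\varepsilon-O\big(\log(\tau\log\bar q)\big)\ \le\ K^*(n,\varepsilon)\ \le\ \log_2\log\frac1\varepsilon+O\big(n^8+\tau\log^2\bar q\big).$$

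In particular, (2) holds for $\bar q=O(n)$ and $\tau=O(n)$. For fixed $n$, $\bar q$ and $\tau$, one has $K^*(n,\varepsilon)=\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.

## 5. Conclusion

For the search directions of [4], with bounded $q$ and iterates in a fixed barrier neighborhood, the best worst-case dependence on the accuracy is $\log\log(1/\varepsilon)$. It can be attained on every SDO problem, and a single problem of order 6 shows that no tuning does better. If the step sizes are also limited to 2, the same problem needs order $\log(1/\varepsilon)$ steps, which is the dependence obtained in [4].

The leading terms of our two bounds differ by the factor $\log_23$, and we do not know the exact constant. We have not tried to optimize the term $O(n^8)$. It is also open whether short runs can be found efficiently.

## Appendix (Some Technical Lemmas)

The use of Lie brackets to prove accessibility of discrete-time systems is classical; see [15, 16]. Here we need to reach every point in a number of steps linear in the dimension. We obtain this by combining brackets with the Borsuk–Ulam theorem.

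**Lemma A.1** Let $\mathcal A$ be a real vector space of dimension $N\ge1$, let $E\in\mathcal A$, and let $Q_1,Q_2:\mathcal A\to\mathcal A$ be homogeneous quadratic maps. Suppose that no proper subspace contains $E$ and is mapped into itself by both. Then, for $\ell=12N$, the map $F(t_1,\dots,t_\ell)=G_\ell$ defined by (16) is onto $\mathcal A$.

*Proof:* Let $\lambda\ne0$. Multiply $t_i$ by $\lambda$ when $i\equiv1\pmod3$, and by $1/\lambda$ otherwise. This multiplies every $G_i$ by $\lambda$. Hence the image of $F$ is a cone, and the case $\lambda=-1$ shows that $F$ is odd. It therefore suffices to find a zero of $F$ at which the derivative is onto.

*Choice of the zero.* Take an open ball about 0 in $\mathbb R^\ell$ on which all Jacobians $J_i=I+t_iW_i'(G_{i-1})$ are invertible. Let $\mathcal Z$ be the zero set of $F$ in this ball.

By the Borsuk–Ulam theorem, the intersection of $\mathcal Z$ with any small sphere about 0 meets every linear subspace of dimension $N+1$. A generic such subspace misses a given semialgebraic subset of the sphere of dimension at most $\ell-N-2$. So each of these intersections has dimension at least $\ell-N-1$, and $\dim\mathcal Z\ge\ell-N$.

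Fix a basis of $\mathcal A$. Let $\mathbb F$ be the countable field generated by the coefficients of $E,Q_1,Q_2$. Some projection of $\mathcal Z$ to $\ell-N$ coordinates has interior points. We can therefore choose $t\in\mathcal Z$ of transcendence degree at least $\ell-N$ over $\mathbb F$.

Suppose that $F'(t)$ is not onto. By the chain rule, there are nonzero row vectors $p_0,\dots,p_\ell$ with

$$p_{i-1}=p_iJ_i,\qquad p_iW_i(G_{i-1})=0,\qquad i=1,\dots,\ell. \tag{20}$$

Scale them so that one entry of $p_0$ is 1. Put $z_i=(G_i,p_i)$. Let $d_i$ be the transcendence degree of $z_i$ over $\mathbb F$, and let $\mathcal I_i$ be the prime ideal of polynomials over $\mathbb F$ that vanish at $z_i$. Since $G_0=G_\ell=0$,

$$d_0\le N-1,\qquad d_\ell\le N. \tag{21}$$

*One index.* Call $i$ *free* if $t_i$ is transcendental over $\mathbb F(z_0,t_1,\dots,t_{i-1})$. This field contains the entries of $z_{i-1}$. By the choice of $t$, at most $N+d_0$ indices are not free.

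The point $G_{i-1}$ is a nonsingular solution of $G+t_iW_i(G)=G_i$. Hence $z_{i-1}$ is algebraic over $\mathbb F(z_i,t_i)$. It follows that $d_i\ge d_{i-1}-1$ for every $i$, and that $d_i\ge d_{i-1}$ when $i$ is free.

Suppose that $i$ is free and $d_i=d_{i-1}$. We have $z_i=\phi_i(t_i,z_{i-1})$, where

$$\phi_i(v,G,p)=\big(G+vW_i(G),\ p\,(I+vW_i'(G))^{-1}\big).$$

For $h\in\mathcal I_i$, the rational function $v\mapsto h(\phi_i(v,z_{i-1}))$ vanishes at the transcendental value $t_i$, so it vanishes identically. Setting $v=0$ gives $\mathcal I_i\subseteq\mathcal I_{i-1}$. These prime ideals have the same dimension, so they are equal.

Differentiating at $v=0$ shows that this ideal is closed under differentiation along the vector field $(W_i(G),-pW_i'(G))$. For a polynomial vector field $W$, put $h_W(G,p)=pW(G)$. That differentiation sends $h_W$ to $h_{[W_i,W]}$, where $[W_i,W]=W'W_i-W_i'W$.

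The second equation of (20) is also a rational identity in $t_i$. Setting that variable to zero gives $h_{W_i}\in\mathcal I_{i-1}$.

*Three indices.* Suppose that three consecutive indices are free and that $d_i$ increases at none of them. Their common ideal then contains $h_W$ for $W_1,W_2,W_3$ and for all their iterated brackets. So, at any of these indices, $p_iW(G_i)=0$ for every $W$ in the real Lie algebra generated by $W_1,W_2,W_3$.

The constant fields in this Lie algebra form a subspace that contains $E$. With each $T$ it also contains $[T,[T,Q_j]]=2Q_j(T)$ for $j=1,2$. By hypothesis, this subspace is $\mathcal A$. Hence $p_i=0$, which is impossible.

*Counting.* Split the indices into $4N$ consecutive triples. At least $3N-d_0$ triples consist of free indices, and each of them raises the transcendence degree by at least 1. All decreases together amount to at most $N+d_0$. Therefore

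$$d_\ell\ge d_0+(3N-d_0)-(N+d_0)=2N-d_0\ge N+1,$$

which contradicts (21). ∎

**Lemma A.2** (Theorem 14.16 in [17], for two blocks and one free variable) Consider a first-order formula over $\mathbb R$ with one free variable and two blocks of quantifiers, of sizes $k_1$ and $k_2$. Suppose that its polynomials have degree at most $d$, where $d\ge2$, and integer coefficients of bit size at most $\beta$. Then it is equivalent to a quantifier-free formula whose polynomials have degree at most $d^{O(k_1k_2)}$ and integer coefficients of bit size at most $\beta\,d^{O(k_1k_2)}$.
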